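\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\tS}{\widetilde S}

\begin{document}
\title{Sharp Limits on Sample Imbalance for Power-Enhanced Mean Tests with High-Dimensional Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbiome studies often compare a small group with a much larger one. Li, Xue, Yang and Yu (2024) combined a maximum of pooled $t$-statistics with a quadratic statistic, and justified the combination for comparable sample sizes. We determine how far their theory extends. We assume a common, weakly dependent covariance matrix and $L^q$--$L^2$ moment equivalence for some $q>2$. We give an explicit condition on the sample sizes $n_1\le n_2$ and the dimension $p$ that is necessary and sufficient for correct asymptotic size in all such models. Where it fails, the worst-case limiting size is one. For $q=4$, $p\ge n_1^2$ and $\log^3p=o(n_1)$, the critical ratio $n_2/n_1$ is $2\log B+8\log\log B+O(1)$, where $B=n_1/\log^2p$. For logarithmic imbalance and $\log p=o(n_1)$, we also find the sharp constant in the sparse detection boundary of these tests, away from its jump points. It can be arbitrarily larger than the usual constant $2$, and no combination rule that is monotone in the quadratic statistic improves it. Enlarging the larger group can therefore destroy both size and power. Separate variance estimates remove the restriction on imbalance.
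\end{abstract}

\section{Introduction}

Microbiome data record the relative abundances of many taxa, and a basic task is to decide whether two groups have the same mean composition. The groups often differ greatly in size. Patients with a rare condition are hard to recruit, whereas controls can be drawn from large cohorts. One expects additional controls to help, or at least to do no harm.

Two kinds of tests are in common use. Maximum-type tests (Cai et al., 2014; Cao et al., 2018) are aimed at sparse differences, and quadratic-type tests (Chen and Qin, 2010) at dense ones. Li et al.\ (2024) proved that the two statistics are asymptotically independent for log-ratio transformed compositions, and combined them by Fisher's method and by the Cauchy method of Liu and Xie (2020). Their null theory assumes fourth moments, an envelope condition, and sample sizes of the same order. They examined imbalance by simulation and found the size insensitive to it. Their maximum statistic, like that of Cao et al.\ (2018), uses the \emph{pooled} variance.

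The accuracy of such a maximum is a question of moderate deviations. For self-normalized sums the standard result is that of Jing et al.\ (2003). Cao (2007) and Chang et al.\ (2016) treated two-sample statistics with separate variances, and Wu et al.\ (2026) and Chernozhukov and Chetverikov (2026) recently treated high-dimensional maxima. In these results each observation has matching weights in the numerator and the denominator, which limits the effect of an outlier. The pooled statistic loses this property in unbalanced samples. Gao et al.\ (2022) gave sufficient conditions for general ratios with unmatched summands. At the other extreme, maxima that are not studentized tolerate only about $n^{q/2-1}$ coordinates under $q$ moments (Kock and Preinerstorfer, 2024). Zholud (2014) studied two-sample tails at fixed sample sizes, and Gong et al.\ (2025) studied skewness and unequal allocation at fixed levels. To our knowledge, the amount of imbalance that the pooled statistic tolerates has not been determined, even for one coordinate.

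In this work we determine it, under moment equivalence of any order $q>2$ and the weak-dependence conditions of Section~\ref{sec:theory}. Theorems~\ref{thm:joint} and~\ref{thm:size} characterize the designs $(n_1,n_2,p)$ for which the maximum, Fisher and Cauchy tests have the correct size in all such models. For polynomial $p$, the answer is to first order
\[
\min\{n_2/n_1,\ 2\log p\}<(q-2)\log n_1 .
\]
Thus, once $p$ is much larger than $n_1^{q/2-1}$, the permissible imbalance is only logarithmic. Theorem~\ref{thm:power} shows that the failure is not merely one of calibration. For logarithmic imbalance it gives the exact constant, away from its jump points, that replaces $2$ in the sparse alternative of Li et al.\ (2024).

Section~\ref{sec:method} describes the tests and an imbalance index. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} evaluates the formulas in examples, and Section~\ref{sec:conc} concludes. All proofs are in the supplement that follows.

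\section{Methodology}\label{sec:method}

\subsection{Mean Tests for Compositional Data}

Write $m=n_1\le n_2$, $N=n_1+n_2$ and $r=n_2/n_1$. Observations $1,\dots,m$ form the first group. Composition $i$ is proportional to $(e^{\delta_{i1}},\dots,e^{\delta_{ip}})$. The log-basis vectors $\delta_i$ are independent, and identically distributed within each group, with means $\nu^{(1)},\nu^{(2)}$ and common covariance $\Omega$. The centered log-ratio transformation gives $X_i=G\delta_i$, where $G=G_p=I_p-p^{-1}\one\one^\top$. Put $\Sigma=G\Omega G$ and $\mu=G(\nu^{(1)}-\nu^{(2)})$. The null hypothesis is $H_0:\mu=0$.

Let $a_i=\sqrt{r/N}$ for $i\le m$ and $a_i=-1/\sqrt{rN}$ for $i>m$. Let $\bar X_{(i)}$ be the sample mean of the group containing $i$. The maximum-type statistic of Cao et al.\ (2018) is
\begin{equation}\label{eq:M}
M=\max_{j\le p}t_j^2,\qquad t_j=\frac{\sum_ia_iX_{ij}}{\sqrt{\hg_j}},\qquad \hg_j=\sum_iv_i(X_{ij}-\bar X_{(i),j})^2,\qquad v_i=\frac1N .
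\end{equation}
Taking $v_i=a_i^2$ instead gives the Welch version $M^W$. The quadratic-type statistic is $Q=T/\widehat\sigma$, where
\[
T=\frac{\sum_{i\ne i'\le m}X_i^\top X_{i'}}{n_1(n_1-1)}+\frac{\sum_{i\ne i'>m}X_i^\top X_{i'}}{n_2(n_2-1)}-\frac{2\sum_{i\le m<i'}X_i^\top X_{i'}}{n_1n_2}
\]
and $\widehat\sigma^2=2A_1/\{n_1(n_1-1)\}+2A_2/\{n_2(n_2-1)\}+4A_{12}/(n_1n_2)$. We take $A_1,A_2,A_{12}$ to be the $U$-statistics with kernel $\{(x_1-x_2)^\top(x_3-x_4)\}^2/4$. The pairs $(x_1,x_2)$ and $(x_3,x_4)$ come from the first group, from the second group, and one from each group, respectively (Li and Chen, 2012). Any ratio-consistent variance estimator would serve equally well.

Put $\ell=2\log p-\log\log p$, $F(w)=\exp(-\pi^{-1/2}e^{-w/2})$ and $\bP=1-\Phi$. The $p$-values are $p_M=1-F(M-\ell)$ and $p_Q=\bP(Q)$. The \emph{maximum test} rejects when $p_M<\alpha$. The \emph{Fisher test} refers $-2\log(p_Mp_Q)$ to $\chi^2_4$. The \emph{Cauchy test} refers $\{\cot(\pi p_M)+\cot(\pi p_Q)\}/2$ to the standard Cauchy law.

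\subsection{The Imbalance Index}

The following calculation is only motivation. Suppose that one standardized observation in the small group contributes $y$ to the numerator of $t_j$. It then contributes $y^2/r$ to $\hg_j$, so
\[
t_j\approx\frac{Z+y}{\sqrt{1+y^2/r}},\qquad Z\sim N(0,1).
\]
For $Z>0$ the maximum over $y$ is $\sqrt{Z^2+r}$. One outlier can therefore add $r$ to $t_j^2$, which multiplies a far tail probability by about $e^{r/2}$. Under $q$ moments, a contribution of size $y$ can occur with probability of order $m^{1-q/2}y^{-q}$. Balancing these effects leads to the index
\begin{equation}\label{eq:E}
\cE=\frac{p}{m^{q/2-1}}\left\{\frac{1+|\ell-r|}{r\min(r,\ell)}\right\}^{q/2}\bP\Big(\sqrt{(\ell-r)_+}\Big).
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

All limits are taken along sequences of models with $m,p\to\infty$. We fix $q>2$ and put $q'=\min(q,3)$.

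\begin{assumption}\label{a:mom}
For a constant $K$, all $i$ and all $v\in\mathbb R^p$, $\|v^\top(\delta_i-\E\delta_i)\|_{L^q}\le K(v^\top\Omega v)^{1/2}$.
\end{assumption}

\begin{assumption}\label{a:cov}
The diagonal entries of $\Omega$ are bounded away from zero and infinity, and its largest eigenvalue satisfies $\lambda_1(\Omega)\log p=o(\|\Omega\|_F)$.
\end{assumption}

\begin{assumption}\label{a:cor}
Let $\tau_{jk}$ be the correlations of $\Omega$. There are $\tau_0\in(0,1)$ and $\epsilon_p=o(1/\log p)$ such that, after deleting $o(p)$ coordinates, $\max_{j\ne k}|\tau_{jk}|\le\tau_0$ and $\max_j\#\{k:|\tau_{jk}|>\epsilon_p\}\le p^{o(1)}$.
\end{assumption}

\begin{remark}
With $q=4$, Assumption~\ref{a:mom} is Assumption 1(i) of Li et al.\ (2024). Assumptions~\ref{a:cov} and~\ref{a:cor} follow from their Assumptions 2 and 4, when their exceptional set is read as having $o(p)$ elements and self-correlations are excluded. We drop their envelope condition and their assumption of comparable sample sizes.
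\end{remark}

The condition on the design is
\begin{equation}\label{eq:C}
\log^3p=o(m)\qquad\text{and}\qquad\cE\to0 .
\end{equation}

\begin{theorem}\label{thm:joint}
Suppose that Assumptions~\ref{a:mom}--\ref{a:cor} and $H_0$ hold. Under \eqref{eq:C},
\[
P(Q\le x,\ M-\ell\le w)\to\Phi(x)F(w)\qquad\text{for all }x,w\in\mathbb R .
\]
The same limit holds for $M^W$, with no restriction on $r$, if $\log p=o(m^{1-2/q'})$.
\end{theorem}

The next theorem shows that \eqref{eq:C} cannot be weakened.

\begin{theorem}[Asymptotic Size]\label{thm:size}
Fix $\alpha\in(0,1)$ and a sequence of designs $(n_1,n_2,p)$. The following statements hold for each of the maximum, Fisher and Cauchy tests.
\begin{itemize}
\item[(i)] Under \eqref{eq:C}, the size tends to $\alpha$ in every null sequence satisfying Assumptions~\ref{a:mom}--\ref{a:cor}.
\item[(ii)] If \eqref{eq:C} fails, then for every $\beta<1$ there is a null sequence satisfying these assumptions, with $\Omega=I_p$, in which the upper limit of the size is at least $\beta$. Here $K$ may depend on $\beta$ and on the sequence of designs.
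\item[(iii)] If $r\to\infty$ and $\cE\to\infty$, there is such a sequence in which the size tends to one, the two groups have the same distribution, and $K$ depends only on $q$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Let $\log p/\log m\to a\in(0,\infty)$ and $r/\log m\to a'\in[0,\infty]$. Then \eqref{eq:C} holds if $\min(a',2a)<q-2$, and $\cE\to\infty$ if $\min(a',2a)>q-2$.
\item[(ii)] Let $p\ge m^{q-2}$ and $\log p=o(m^{1-2/q'})$, and put $B=m^{q/2-1}/(\log p)^{q/2}$. Then \eqref{eq:C} holds if and only if
\[
r-2\log B-2q\log\log B\to-\infty .
\]
\end{itemize}
\end{corollary}

\begin{remark}
The requirement $\log^3p=o(m)$ is the familiar skewness barrier (Fan et al., 2007). The new part of \eqref{eq:C} is the index $\cE$. For bounded $r$, the condition $\cE\to0$ reads $\log p=o(m^{1-2/q})$, as for self-normalized sums. For $r\ge2\ell$ it reads $p=o(m^{q/2-1}\log^{q/2}p)$, as for sums that are not studentized. The index describes the whole passage between these two regimes.
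\end{remark}

The same boundary governs Student's statistic for a single variable, with $1/p$ in the role of the significance level.

\begin{proposition}\label{prop}
Let $t$ be the pooled statistic in \eqref{eq:M} for two independent scalar samples with mean zero, variance one and bounded $q$th absolute moments. Then $P(t>\sqrt\ell)/\bP(\sqrt\ell)\to1$ for every such sequence of distributions if and only if \eqref{eq:C} holds.
\end{proposition}

We next ask whether another critical value or combination rule can repair the tests. Define
\[
\mathcal G_s(c)=\Big\{\mu:\ \frac{n_1n_2}{N}\max_j\frac{\mu_j^2}{\Sigma_{jj}}\ge c\log p\Big\}.
\]
Li et al.\ (2024) proved consistency of the Fisher test on $\mathcal G_s(c)$ for all $c>2$ when $r$ is bounded. Put $H=(q/2-1)\log(m/\log p)$.

\begin{theorem}[Asymptotic Power]\label{thm:power}
Suppose that $\log p=o(m)$, $r/(2H)\to\rho\in[0,\infty)$ and $(\log p)/H\to b\in(0,\infty]$, where $b$ is not an integer. Let
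\[
\kappa=1+(\rho-1)_+\frac{\lfloor b\rfloor}{b},\qquad\text{with }\lfloor b\rfloor/b=1\text{ if }b=\infty .
\]
\begin{itemize}
\item[(i)] Let $c>2\kappa$. Under Assumptions~\ref{a:mom} and~\ref{a:cov}, the test that rejects when $M>(\kappa+c/2)\log p$ has size tending to zero and power tending to one on $\mathcal G_s(c)$. For $M^W$ this holds with $\kappa=1$ whenever $\log p=o(m)$, for any $r$.
\item[(ii)] Let $\kappa>1$ and $0<c<2\kappa$. There are a null sequence $P_0$ and an alternative sequence $P_1$ with $\mu\in\mathcal G_s(c)$, both satisfying Assumptions~\ref{a:mom}--\ref{a:cor}, such that
\[
\sup_\psi\big|P_1\{Q>\psi(M)\}-P_0\{Q>\psi(M)\}\big|\to0 .
\]
The supremum is over all Borel functions $\psi$ with values in $[-\infty,\infty]$. Under $P_0$ the groups have the same distribution, and $P_1$ only shifts two coordinates of the first group.
\end{itemize}
\end{theorem}

\begin{remark}
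Part (ii) covers the maximum, Fisher and Cauchy tests with any deterministic critical values, even values chosen with knowledge of $P_0$. Now suppose that $2<c<2\kappa$ and discard all but $\lceil m\sqrt H\rceil$ members of the second group. This changes $n_1n_2/N$ by a factor $1+o(1)$ and makes $\rho=0$. By part (i), the alternative that was undetectable with all the data is now detected with probability tending to one.
\end{remark}

\section{Numerical Properties}\label{sec:num}

This section evaluates the formulas for $q=4$; we report no simulations. Let $p=m^b$ and $r\sim a'\log m$. Then the sharp constant in Theorem~\ref{thm:power} is $2\kappa=2+(a'-2)_+\lfloor b\rfloor/b$, which takes the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $b=0.5$ & $b=1.5$ & $b=2.5$\\
\midrule
$a'=1$ & 2 & 2 & 2\\
$a'=4$ & 2 & $10/3$ & 3.6\\
$a'=8$ & 2 & 6 & 6.8\\
\bottomrule
\end{tabular}
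\end{center}
The integer $\lfloor b\rfloor$ is the largest number of outliers that can meet in one coordinate.

The logarithmic factors in $\cE$ matter at moderate sizes. The most unbalanced design simulated by Li et al.\ (2024), $(n_1,n_2,p)=(20,180,200)$, has $\cE\approx10^{-3}$, and their errors are light-tailed. Their findings therefore do not conflict with ours. The design $(20,1000,10^5)$ has $\cE\approx2.2$. These values are only indicative, since the theory determines $\cE$ up to constant factors.

\section{Conclusion}\label{sec:conc}

Under moment equivalence and weak dependence, the power-enhanced tests have the correct size in every model exactly when \eqref{eq:C} holds. Beyond a second logarithmic threshold they also lose sparse power that recalibration cannot restore. The lower bounds concern tests built from the pooled statistic, not all tests, and the Welch version avoids the restriction on imbalance. This is an asymptotic worst-case statement: Welch's test can be the worse choice for skewed data in finite samples (Curtis, 2024). We have not treated integer values of $b$ in Theorem~\ref{thm:power}.

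\appendix
\section*{Supplement: Proofs}

\section{Preliminaries}

The weights satisfy
\[
\sum_ia_i^2=1,\qquad \max_ia_i^2\le\frac1m,\qquad a_1^2\ge\frac1{2m},\qquad \sum_i|a_i|^q\le m^{1-q/2}.
\]
For independent centered variables we use the Marcinkiewicz--Zygmund bound $\|\sum U_i\|_{L^q}^2\le C_q\sum\|U_i\|_{L^q}^2$, and the von Bahr--Esseen bound $\E|\sum U_i|^s\le2\sum\E|U_i|^s$ for $1\le s\le2$.

\paragraph{The assumptions pass to $X_i$ and $\Sigma$.} This is immediate for Assumption~\ref{a:mom}. Write $\lambda_1=\lambda_1(\Omega)$. The average of the coordinates of $\delta_i$ has variance at most $\lambda_1/p$, and $\|\Omega\|_F^2\le Cp\lambda_1$. Hence
\[
\max_{j,k}|\Sigma_{jk}-\Omega_{jk}|\le C\sqrt{\lambda_1/p}\le C\lambda_1/\|\Omega\|_F=o(1/\log p).
\]
Also $\lambda_1(\Sigma)\le\lambda_1$ and $\|\Sigma-\Omega\|_F\le2\lambda_1$. So $\Sigma$ satisfies Assumptions~\ref{a:cov} and~\ref{a:cor} whenever $\Omega$ does. The statistics are invariant under a common shift, so under $H_0$ we take $\E X_i=0$.

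\paragraph{Size of the index.} Put $\Delta=1+|\ell-r|$, $d=\sqrt{(\ell-r)_+}$ and $r'=\min(r,\ell)$. We have $p\asymp\ell^{1/2}e^{\ell/2}$, $\bP(d)\asymp e^{-d^2/2}/(1+d)$ and $\ell^{-2}\le\Delta/(rr')\le\ell$. Therefore
\begin{equation}\label{eq:Esize}
\cE\asymp \ell^{q/2}m^{1-q/2}r^{-q}e^{r/2}\ \text{ if }r\le\tfrac23\ell,\qquad
\cE\ge c\,\ell^{-q}m^{1-q/2}e^{\ell/3}\ \text{ if }r>\tfrac23\ell .
\end{equation}
In particular, \eqref{eq:C} implies $\eta:=\ell^{q'/2}m^{1-q'/2}\to0$.

\begin{proof}[Proof of Corollary~\ref{cor}]
The same estimates give $2\log\cE=r'-(q-2)\log m+O(\log\ell)$, which proves (i). In (ii), put $r_0=2\log B+2q\log\log B$ and note that $B\to\infty$. If $r>2\ell/3$, then both $\cE$ and $r-r_0$ tend to $+\infty$. Otherwise $\cE\asymp e^{r/2}r^{-q}/B$. This expression is of order one at $r=r_0$, and its logarithm has derivative in $[1/4,1/2]$ for $r\ge4q$. The claim follows.
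\end{proof}

\section{One Coordinate}\label{app:one}

Let $W_1,\dots,W_N$ be independent with mean zero, variance one and $\E|W_i|^q\le K^q$. Put $y_i=a_iW_i$, $S=\sum y_i$ and $V^2=\sum v_iW_i^2$. Let $\hg$ and $t=S/\sqrt{\hg}$ be as in \eqref{eq:M}. Both choices of weights satisfy $\sum v_i=1$ and $v_i\le1/m$. In this section $r$ enters only through the inequality $a_i^2\le rv_i$. For the Welch weights we may therefore set $r=1$, and \eqref{eq:C} then becomes $\log p=o(m^{1-2/q'})$.

\begin{lemma}\label{l:center}
Let $1\le L=o(m)$ and fix $\epsilon\in(0,1/2]$. There is a constant $A$ such that, with probability at least $1-Ce^{-L}$,
\[
\sum_iv_iW_i^2\,\ind\{|W_i|\le A\}\ge1-\epsilon,\qquad (1-CL/m)V^2\le\hg\le V^2 .
\]
\end{lemma}

\begin{proof}
For large $A$ the first sum has mean at least $1-\epsilon/2$, and Hoeffding's inequality gives the first claim. Consider a group of size $n$ with sample mean $\bar W$. By Chernoff's bound, at most $8L$ of its members exceed $\sqrt{n/L}$ in absolute value, with probability at least $1-e^{-L}$. By Cauchy--Schwarz they contribute at most $(8L/n)^{1/2}(n^{-1}\sum W_i^2)^{1/2}$ to $|\bar W|$. By Bernstein's inequality, the others contribute at most $C\sqrt{L/n}$ with probability at least $1-2e^{-L}$. Thus $0\le V^2-\hg\le C(L/m)(1+V^2)$, and $V^2\ge1/2$ by the first claim.
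\end{proof}

For the rest of this section assume \eqref{eq:C} and let $u^2=\ell+O(1)$, so that $u^{-1}e^{-u^2/2}\asymp1/p$. Let $I=\{i:|y_i|>\ell^{-1/2}\}$ be the set of outliers, and define
\[
\widetilde y_i=y_i\ind\{i\notin I\},\qquad z_i=\min(\ell v_iW_i^2,1)\ind\{i\notin I\},\qquad
\tS_J=\sum_{i\in J}\widetilde y_i,\qquad \Xi_J=\sum_{i\in J}(\ell v_i-z_i).
\]
We omit $J$ when it contains all indices. Put $\zeta_i=\{\ell(a_i^2+v_i)\}^{1/2}|W_i|$. Then
\[
\sum_i\E\{\zeta_i^2\min(\zeta_i,1)\}\le\sum_i\E\zeta_i^{q'}\le C\eta .
\]
Both $\sqrt\ell|\widetilde y_i|$ and $\sqrt{z_i}$ are at most $\min(\zeta_i,1)$, and neither truncation acts when $\zeta_i\le1$. A Taylor expansion of each factor therefore gives
\begin{equation}\label{eq:mgf}
\log\E\exp(\lambda\tS_J+\omega\Xi_J)=\frac{\lambda^2}2\sum_{i\in J}a_i^2+O(\eta+\ell^2/m),
\end{equation}
uniformly in $J$, $|\lambda|\le2\sqrt\ell$ and bounded $\omega$. The error tends to zero.

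\begin{lemma}\label{l:tail}
For $\epsilon\ge0$, all real $s$ and $0\le\lambda\le2\sqrt\ell$,
\[
P\big(\tS+2|\Xi|/\sqrt\ell\ge s,\ |\Xi|\ge\epsilon\big)\le C_m(\epsilon)\,\frac{e^{\lambda^2/2-\lambda s}}{1+\lambda},
\]
where $C_m(0)=O(1)$ and $C_m(\epsilon)\to0$ for each fixed $\epsilon>0$.
\end{lemma}

\begin{proof}
Split the indices into $J_1$ and $J_2$, each containing at least $\lfloor m/2\rfloor$ members of the first group. Let $P_\lambda$ have density proportional to $e^{\lambda\tS}$. Under $P_\lambda$ the $\widetilde y_i$ are independent and bounded by $\ell^{-1/2}$. The density of each is bounded below, so each $\tS_{J_k}$ has variance at least $c$. By the Berry--Esseen theorem, $\tS_{J_k}$ gives mass at most $C/(1+\lambda)$ to any interval of length $1/(1+\lambda)$. Summing over intervals when $\lambda\ge1$, and trivially otherwise,
\[
\sup_x\E_\lambda\big[e^{-\lambda(\tS_{J_k}-x)};\ \tS_{J_k}\ge x\big]\le C/(1+\lambda).
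\]
We have $|\Xi|\le2|\Xi_{J_k}|$ for some $k$. Condition on the observations in that half and apply the last bound to the other half. With \eqref{eq:mgf}, the probability in the lemma is at most
\[
\frac{Ce^{\lambda^2/2-\lambda s}}{1+\lambda}\sum_{k=1}^2\E_\lambda\big[e^{8|\Xi_{J_k}|};\ |\Xi_{J_k}|\ge\epsilon/2\big].
\]
By \eqref{eq:mgf} again, $\E_\lambda e^{\omega\Xi_{J_k}}\to1$ for every fixed $\omega$, uniformly in $\lambda$. This proves the lemma.
\end{proof}

The next lemma is where $\cE$ appears. The idea of removing a large observation from a self-normalized sum by Cauchy--Schwarz goes back at least to Jing et al.\ (2003). To obtain a sharp condition we must keep track of the sizes of the outliers.

\begin{lemma}\label{l:out}
$P(S>uV,\ I\ne\emptyset)=o(1/p)$.
\end{lemma}

\begin{proof}
Fix $J\ne\emptyset$, and put $B_J=\sum_{i\in J}y_i^2/r$ and $h=u\sqrt{1+B_J}-\sum_{i\in J}y_i$. Let $\tS'$ and $\Xi'$ be computed after replacing $(W_i)_{i\in J}$ by independent copies. On $\{I=J\}$,
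\[
S\le\tS'+|J|/\sqrt\ell+\sum_{i\in J}y_i,\qquad V^2\ge1+B_J-(|\Xi'|+|J|)/\ell .
\]
Since $\sqrt{(x-x')_+}\ge\sqrt x-x'$ for $x\ge1$ and $x'\ge0$, the event $S>uV$ implies $\tS'+2|\Xi'|/\sqrt\ell\ge h-3|J|/\sqrt\ell$. Apply Lemma~\ref{l:tail} conditionally on $(y_i)_{i\in J}$. For any $\lambda\in[0,2\sqrt\ell]$ depending on these variables,
\begin{equation}\label{eq:J}
P(S>uV,\ I=J)\le Ce^{6|J|}\,\E\Big[\frac{e^{\lambda^2/2-\lambda h}}{1+\lambda};\ J\subset I\Big].
\end{equation}

\emph{Case 1: $r\le2\ell/3$.} Take $\lambda=u/\sqrt{1+B_J}$ and put $x_i=u|y_i|$, which is at least $1/2$ for $i\in I$. Using $r\le u^2$, we get
\[
\frac{\lambda^2}2-\lambda h=-\frac{u^2}2+\sum_{i\in J}\Big(\lambda y_i-\frac{\lambda^2y_i^2}{2r}\Big),\qquad
\frac1{1+\lambda}\le\frac1u\prod_{i\in J}\Big(1+\frac{x_i}r\Big).
\]
For $x\ge1/2$ and $x'\le x$,
\[
(1+x/r)\,e^{x'-x'^2/(2r)}\le C(x/r)^qe^{r/2}.
\]
Indeed, the exponent is at most $r/2$, which settles $x\ge r/2$. For $x<r/2$ it is at most $3r/8$, and $r^qe^{-r/8}$ is bounded. So \eqref{eq:J} is at most $(C/p)\prod_{i\in J}(Cu^qr^{-q}e^{r/2}|a_i|^q)$. By \eqref{eq:Esize}, the sum over $J\ne\emptyset$ is at most $(C/p)(e^{C\cE}-1)=o(1/p)$.

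\emph{Case 2: $r>2\ell/3$.} Now \eqref{eq:Esize} and $\cE\to0$ give $\E|I|\le C\ell^{q/2}m^{1-q/2}\le p^{-2/3+o(1)}$. Hence $P(|I|\ge2)\le(\E|I|)^2=o(1/p)$, and we need only consider $J=\{i\}$. Write $y=y_i$. Where $h\ge0.9u$, take $\lambda=0.9u$. The total contribution is at most $Ce^{-0.405u^2}\E|I|=o(1/p)$.

Where $h<0.9u$, we have $y>0$, and we take $\lambda=h_+$. Squaring $u\sqrt{1+y^2/r}\le h_++y$ gives $0.19u^2\le2h_+y+y^2(r-u^2)_+/r$. Therefore
\[
1\le Cy^q\big\{h_+^q/\ell^q+(\Delta/(r\ell))^{q/2}\big\}.
\]
By Cauchy--Schwarz, $h\ge\sqrt{u^2-r}$ when $r\le u^2$. Thus $h_+^2\ge d^2-C$ in all cases, and
\[
\frac{e^{-h_+^2/2}}{1+h_+}\le Cy^q\,\bP(d)\Big\{\frac{(1+d)^q}{\ell^q}+\Big(\frac\Delta{r\ell}\Big)^{q/2}\Big\}\le Cy^q\,\bP(d)\Big(\frac{\Delta}{rr'}\Big)^{q/2}.
\]
Taking expectations and summing over $i$ gives at most $C\cE/p=o(1/p)$.
\end{proof}

\begin{lemma}\label{l:red}
For each fixed $\epsilon>0$,
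\[
P(t>u,\ \tS\le u-\epsilon/\sqrt\ell)+P(t\le u,\ \tS>u+\epsilon/\sqrt\ell)=o(1/p).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{l:center} with $L=\ell$, whose complement has probability $o(1/p)$. If $t>u$, then $S>u'V$ for a deterministic $u'=u-o(\ell^{-1/2})$. By Lemma~\ref{l:out} we may assume that $I=\emptyset$. Then $\tS>u'-2|\Xi|/\sqrt\ell$, so the first event forces $|\Xi|\ge\epsilon/4$. Lemma~\ref{l:tail} with $s=\lambda=u'$ bounds its probability by $o(1/p)$.

For the second event, replacing $W_i$ by an independent copy shows that
\[
\sum_iP(\tS>u,\ \zeta_i>1)\le P(\tS\ge u-2/\sqrt\ell)\sum_iP(\zeta_i>1)\le C\eta/p .
\]
If all $\zeta_i\le1$, then $S=\tS$ and $V^2=1-\Xi/\ell$. In that case $t\le u$ gives $\tS\le uV\le u+|\Xi|/\sqrt\ell$. So $|\Xi|>\epsilon$, and Lemma~\ref{l:tail} applies again.
\end{proof}

\section{Proof of Theorem~\ref{thm:joint}}

In this section $\lambda_1=\lambda_1(\Sigma)$. For a set $\mathcal S$ of pairs $i<i'$, let
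\[
U(\mathcal S)=\frac{\sqrt2}{\|\Sigma\|_F}\sum_{(i,i')\in\mathcal S}a_ia_{i'}X_i^\top X_{i'} .
\]
Write $U$ for the sum over all pairs, and $U_{-J}$ for the sum over pairs that avoid $J$. Expanding in an eigenbasis of $\Sigma$ and using Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\|v^\top X\|_{L^q}^2\le Cv^\top\Sigma v\ \text{ for all }v\quad\Longrightarrow\quad\|X^\top\Sigma X\|_{L^{q/2}}\le C\|\Sigma\|_F^2 .
\end{equation}
Hence the kernels of $A_1,A_2,A_{12}$, divided by their mean $\|\Sigma\|_F^2$, are bounded in $L^{q/2}$. Each of these $U$-statistics is an average of means of at least $\lfloor m/4\rfloor$ independent kernel values. By the von Bahr--Esseen bound it is ratio-consistent. Also $(n_1n_2/N)T=\sum_{i\ne i'}\{1+O(1/m)\}a_ia_{i'}X_i^\top X_{i'}$, with uncorrelated terms for distinct unordered pairs. Therefore $Q=U+o_P(1)$.

\begin{lemma}\label{l:clt}
Let Assumptions~\ref{a:mom} and~\ref{a:cov} and $H_0$ hold. Under $P^*$, let the $X_i$ be independent with densities $\varrho_i\le C$ relative to their original laws, where $\|\varrho_i-1\|_{L^2}\le C\sqrt\ell|a_i|$ and $\max_i\|\varrho_i-1\|_{L^2}\to0$. Let $Z_i\in\mathbb R^k$ be a function of $X_i$ with $\E^*|Z_i|^q\le C|a_i|^q$ and $\Cov^*(Z_i)=a_i^2\{I_k+o(1)\}$, uniformly in $i$. Put $Z_J^\circ=\sum_{i\in J}(Z_i-\E^*Z_i)$.
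\begin{itemize}
\item[(a)] $\E^*|U(\mathcal S)|\le C(\sum_{\mathcal S}a_i^2a_{i'}^2)^{1/2}+o(1)$, uniformly in $\mathcal S$.
\item[(b)] If $\sum_{i\in J}a_i^2\to\beta$, then under $P^*$ the variables $U_{-J}$ and $Z^\circ_{J^c}$ converge jointly to independent $N(0,(1-\beta)^2)$ and $N(0,(1-\beta)I_k)$ variables.
\end{itemize}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|v^\top\E^*X_i|\le C\sqrt\ell|a_i|(v^\top\Sigma v)^{1/2}$, so $\sum_i|a_i|\,|\E^*X_i|\le C\sqrt{\ell\lambda_1}$. By H\"older's inequality and Assumption~\ref{a:mom}, $\Sigma_i=\Cov^*(X_i)$ lies between $\{1-o(1)\}\Sigma$ and $\{1+o(1)\}\Sigma$, uniformly in $i$.

Replace each $X_i$ by $X_i^\circ=X_i-\E^*X_i$. This changes $U(\mathcal S)$ by a constant of size $O(\ell\lambda_1/\|\Sigma\|_F)$ and by a centered linear term of variance $O(\ell\lambda_1^2/\|\Sigma\|_F^2)$. Both tend to zero. Computing the variance of the centered sum proves (a).

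For (b), use only indices outside $J$ and put $\Pi_i=\sum_{i'<i}a_{i'}X_{i'}^\circ$. Consider the martingale differences $\sqrt2a_i\Pi_i^\top X_i^\circ/\|\Sigma\|_F$ and $Z_i-\E^*Z_i$. By the Marcinkiewicz--Zygmund bound and \eqref{eq:mink}, their $q$th moments are $O(|a_i|^q)$. So Lyapunov's condition holds.

Next, $\Pi_i^\top\Sigma\Pi_i/\|\Sigma\|_F^2-\sum_{i'<i}a_{i'}^2\to0$ in $L^1$, uniformly in $i$. For the diagonal terms this follows from \eqref{eq:mink} and the von Bahr--Esseen bound with exponent $q'/2$. The off-diagonal terms have variance at most $C\tr(\Sigma^4)/\|\Sigma\|_F^4\to0$. The conditional variances of the first sequence therefore sum to $(1-\beta)^2+o_P(1)$.

Finally, $|\Cov^*(X_i,Z_{il})|\le C\sqrt{\lambda_1}|a_i|$. The conditional covariances between the two sequences thus sum to $O(\lambda_1/\|\Sigma\|_F)$ in $L^1$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cram\'er--Wold device give (b).
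\end{proof}

Taking $\varrho_i\equiv1$, $k=0$ and $J=\emptyset$ shows that $Q\Rightarrow N(0,1)$ under $H_0$, with no restriction on the design.

Now assume \eqref{eq:C}, with $r=1$ in the Welch case, and let $u^2=\ell+w$. Apply Section~\ref{app:one} to $W_{ij}=X_{ij}/\sqrt{\Sigma_{jj}}$, and write $\tS_j$ for the truncated sum in coordinate $j$. Fix $k$. Choose distinct coordinates $j_1,\dots,j_k$ and signs $s_1,\dots,s_k$, and put $Z=(s_l\tS_{j_l})_{l\le k}=\sum_iZ_i$. Let $R$ be the correlation matrix of $(s_lW_{1j_l})_{l\le k}$. The expansion behind \eqref{eq:mgf}, with $\max_l|W_{ij_l}|$ in place of $|W_i|$, gives
\begin{equation}\label{eq:mgfk}
\log\E e^{\lambda^\top Z}=\lambda^\top R\lambda/2+o(1)\qquad\text{uniformly for }|\lambda|\le C\sqrt\ell .
\end{equation}

\begin{lemma}\label{l:joint}
If $R=I_k+o(1/\ell)$ and $f$ is bounded and Lipschitz, then
\[
\E\big[f(U);\ \min_lZ_l>u\big]=\Big\{\int f\,d\Phi+o(1)\Big\}\bP(u)^k .
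\]
\end{lemma}

\begin{proof}
Let $P^*$ have density proportional to $e^{u\one^\top Z}$. Each $u|Z_i|$ is bounded and has $L^2$ norm $O(\sqrt\ell|a_i|)$, so the conditions on $\varrho_i$ in Lemma~\ref{l:clt} hold. The conditions on $Z_i$ follow from H\"older's inequality and $\sqrt\ell\max_i|a_i|\to0$. By \eqref{eq:mgfk}, the moment generating function of $Z-u\one$ under $P^*$ tends to that of $N(0,I_k)$. In particular $\E^*Z=u\one+o(1)$.

Put $g(x)=\prod_le^{-x_l}\ind\{x_l>0\}$ and $\mathsf g=u^kg(u(Z-u\one))$. The left side in the lemma equals $u^{-k}e^{-ku^2/2+o(1)}\E^*[f(U)\mathsf g]$. It suffices to prove that
\begin{equation}\label{eq:goal}
\E^*[f(U)\mathsf g]\to(2\pi)^{-k/2}\int f\,d\Phi .
\end{equation}

We first prove a local limit by the method of Stone (1965). Let $J\subset\{1,\dots,m\}$ satisfy $\sum_Ja_i^2\to\beta>0$, and let $\varphi_\beta$ be the $N(0,\beta I_k)$ density. We claim that
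\begin{equation}\label{eq:llt}
\sup_x\big|u^k\E^*g(u(Z_J^\circ+x))-\varphi_\beta(x)\big|\to0 .
\end{equation}
Expand the characteristic function of each summand to second order, with remainder $O(|a_i\theta|^{q'})$. This shows that the characteristic function of $Z_J^\circ$ tends to $e^{-\beta|\theta|^2/2}$ and is bounded by $e^{-c|\theta|^2}$ for $|\theta|\le c\sqrt m$. Let $g_0$ be continuous and integrable with compactly supported Fourier transform. Since $u=o(\sqrt m)$, Fourier inversion and dominated convergence give \eqref{eq:llt} for $g_0$, with limit $\varphi_\beta(x)\int g_0$. The indicator of a cube lies between two such functions with arbitrarily close integrals, so the claim holds for cubes. Bounding $g$ above and below on a fine grid of cubes, with summable coefficients, gives \eqref{eq:llt}.

Take such a set $J$ with $\beta$ small. Conditioning on the observations outside $J$, and using \eqref{eq:llt} and Lemma~\ref{l:clt}(b), we get
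\[
\E^*[f(U_{-J})\mathsf g]=\E^*[f(U_{-J})\varphi_\beta(Z^\circ_{J^c})]+o(1)\to(2\pi)^{-k/2}\int f((1-\beta)x)\,d\Phi(x).
\]
To compare $U_{-J}$ with $U$, divide the first group into three nearly equal blocks. Every pair misses one of them. Hence $U-U_{-J}=\sum_{e=1}^3U(\mathcal S_e)$, where each pair in $\mathcal S_e$ meets $J$ and misses block $e$. Applying \eqref{eq:llt} to that block, along subsequences if necessary, gives
\[
\E^*[|U(\mathcal S_e)|\mathsf g]\le C\E^*|U(\mathcal S_e)|\le C\sqrt\beta+o(1),
\]
with $C$ independent of $\beta$. Letting $\beta\downarrow0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Apply Lemma~\ref{l:red} to both signs of every coordinate. Since $F$ is continuous, it suffices to prove the theorem for $(U,\max_j\tS_j^2)$. By Lemma~\ref{l:tail}, $P(|\tS_j|>u)=O(1/p)$, so we may delete the $o(p)$ exceptional coordinates. Let $\mathcal N$ count the pairs $(j,s)$, $s=\pm1$, with $s\tS_j>u$. We compute its factorial moments, counting as in Cai et al.\ (2014).

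Link two coordinates if their absolute correlation exceeds $\epsilon_p$. There are $\{1+o(1)\}(2p)^k$ ordered signed $k$-tuples without links. Lemma~\ref{l:joint} holds along any sequence of them, and hence uniformly.

There are at most $p^{e+o(1)}$ tuples of distinct coordinates with $e<k$ connected components. In such a tuple choose one coordinate from each component, and a second from one component. Give weight $1/(1+\tau_0)$ to the two from the same component and weight one to the others. The weights sum to $e'=e-1+2/(1+\tau_0)>e$, and the corresponding quadratic form in $R$ is at most $e'+o(1)$. By \eqref{eq:mgfk} and Markov's inequality, the joint exceedance has probability at most $p^{-e'+o(1)}$. These tuples are therefore negligible.

Since $2p\bP(u)\to\pi^{-1/2}e^{-w/2}$, we obtain
\[
\E[f(U)\,\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)]\to(\pi^{-1/2}e^{-w/2})^k\int f\,d\Phi .
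\]
For $f\ge0$, Bonferroni's inequalities give $\E[f(U);\mathcal N=0]\to F(w)\int f\,d\Phi$. This proves the theorem.
\end{proof}

\section{Proofs of Theorem~\ref{thm:size} and Proposition~\ref{prop}}\label{app:lower}

Part (i) follows from Theorem~\ref{thm:joint} by continuous mapping. For the lower bounds we use the laws
\begin{equation}\label{eq:law}
W_i=\sigma Z_i+D_i,\qquad D_i=x(B_i-\varpi),\qquad\sigma^2=1-\varpi(1-\varpi)x^2 .
\end{equation}
Here $Z_i$ is now standard normal and $B_i$ is an independent Bernoulli$(\varpi)$ variable. We say that $i$ is a jump if $B_i=1$. The parameters may differ between groups, and $\E|W_i|^q\le C_q(1+\varpi|x|^q)$. By the Marcinkiewicz--Zygmund bound, independent coordinates of this kind satisfy Assumptions~\ref{a:mom}--\ref{a:cor} when $\varpi|x|^q$ is bounded.

For $u>0$, let $\mathcal A=\{S\ge u\sqrt{\hg}+1/u\}$.

\begin{lemma}\label{l:cond}
Put $\sigma_a^2=\sum a_i^2\sigma_i^2$ and $\Gamma=N^{-1}\sum(\sigma_i^2+D_i^2)$. If $Z\sim N(0,1)$ is independent of the $D_i$, then
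\[
P(\mathcal A)\ge\tfrac1{324}\,P\Big(\sigma_aZ+\sum_ia_iD_i\ge u\sqrt\Gamma+1/u\Big).
\]
\end{lemma}

\begin{proof}
Condition on the $D_i$. Then $S$ is $N(\sum a_iD_i,\sigma_a^2)$. It is independent of $\hg$, because Gaussian group means are independent of the residuals. Also $\hg$ is a quadratic polynomial in Gaussian variables with mean at most $\Gamma$. A centered such polynomial $Y$ satisfies $\E Y^4\le81(\E Y^2)^2$ by hypercontractivity. Hence $\E Y_-=\E|Y|/2\ge(\E Y^2)^{1/2}/18$, and $P(Y\le0)\ge1/324$ by Cauchy--Schwarz.
\end{proof}

Let $\delta_i$ have independent coordinates with law \eqref{eq:law}. The log-ratio transformation subtracts the same column of row means from every coordinate. It therefore changes all the $S_j$ and $\sqrt{\hg_j}$ by $O_P(p^{-1/2})$, uniformly in $j$. For $u^2=O(\log p)$ the margin $1/u$ absorbs this change, so
\begin{equation}\label{eq:many}
P(M\ge u^2)\ge1-e^{-pP(\mathcal A)}-o(1).
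\end{equation}

Suppose that \eqref{eq:C} fails, and let $u^2=\ell+w$ with $w\ge0$ fixed. We show that $pP(\mathcal A)$ can be made arbitrarily large along a subsequence. We may assume that one of three cases holds:
\[
\text{(1) }r\to\infty,\ \cE\ge c;\qquad\text{(2a) }r=O(1),\ \cE\ge c;\qquad\text{(2b) }\ell^3\ge cm .
\]
Let $A$ be a large constant. The constants below do not depend on $A$.

\paragraph{Case 1.} Use the same law in both groups, with
\[
y_*=\sqrt{rr'/\Delta},\qquad x=y_*/a_1,\qquad\Lambda=m\varpi=\frac A{p\bP(d)} .
\]
Then $\varpi x^q\le CA/\cE$. Considering $r\le\ell/2$, $\ell/2<r\le\ell$ and $r>\ell$ separately gives $1\le\ell y_*^2\le Cr'^3$. Since $p\bP(d)\ge ce^{r'/2}$,
\begin{equation}\label{eq:small}
\Lambda\le\Lambda\sqrt\ell\,y_*\le\Lambda\ell y_*^2\le CAr'^3e^{-r'/2}\to0 .
\end{equation}
In particular $1-\sigma^2\le\varpi x^2=o(1/\ell)$.

The first group has exactly one jump with probability $\{1+o(1)\}\Lambda$. The second group is independent of this event. Its contribution to $\sum a_iD_i$ has variance at most $\varpi x^2$, and its contribution to $N^{-1}\sum D_i^2$ has mean at most $\varpi x^2$. So, with conditional probability tending to one,
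\[
\sum_ia_iD_i\ge y_*-o(\ell^{-1/2}),\qquad\Gamma\le1+y_*^2/r+o(1/\ell).
\]
Put $h=u\sqrt{1+y_*^2/r}-y_*$. If $r\le\ell$, then $y_*=r/\sqrt\Delta$ and $u^2\le r+\Delta+w$, which gives $h\le\sqrt\Delta+w/(2\sqrt\Delta)$. If $r>\ell$, then $h=(u\sqrt{r+1}-\sqrt{r\ell})/\sqrt\Delta\le1/2+w$. In both cases $h\le d+C_w/(1+d)$. Lemma~\ref{l:cond} now gives
\[
P(\mathcal A)\ge c\Lambda\bP\{(h+2/u)/\sigma\}\ge c_w\Lambda\bP(d)=c_wA/p .
\]

\paragraph{Cases 2a and 2b.} Put the jumps in the first group if $r\ge4$ and in the second otherwise. Make the other group standard normal. Let $n$ and $a$ be the size and weight of the chosen group, and put $\chi=1/(Na^2)$. Then $n\asymp m\asymp a^{-2}$ and $\chi\in[0,1/4]\cup[1,4]$.

Write $\theta=uax$, $v=n\varpi(1-\varpi)$ and $\mathcal K=\sum(B_i-\varpi)$. Direct calculation gives
\[
\sum_ia_iD_i=\frac{\theta\mathcal K}u,\qquad\sigma_a^2=1-\frac{v\theta^2}{u^2},\qquad\Gamma=1+\frac{(1-2\varpi)\chi\theta^2\mathcal K}{u^2}.
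\]
Since $\sqrt\Gamma\le(1+\Gamma)/2$, Lemma~\ref{l:cond} yields $P(\mathcal A)\ge cP(\mathcal L\ge u+1/u)$, where
\[
\mathcal L=\sigma_aZ+\theta'\mathcal K/u,\qquad\theta'=\theta-(1-2\varpi)\chi\theta^2/2 .
\]
For $\varpi\le1/4$, expanding the Bernoulli cumulant generating function gives
\[
\log\E e^{u\mathcal L}=\frac{u^2}2+v(1-2\varpi)\theta^3\Big(\frac16-\frac\chi2\Big)+O(v\theta^4).
\]
Here $|1/6-\chi/2|\ge1/24$. Choose the sign of $\theta$ to make the cubic term positive, and impose $n\varpi|\theta|^3=A$ and $|\theta|\le\theta_0$ for a small absolute constant $\theta_0$. Then $\log\E e^{u\mathcal L}\ge u^2/2+cA$.

In Case 2a take $|\theta|=\theta_0$. Then $\varpi\to0$, $\varpi x^2\le CA/\ell\to0$, and $\varpi|x|^q\le CAm^{q/2-1}\ell^{-q/2}\le CA$ by \eqref{eq:Esize}. In Case 2b take $\varpi$ to be a small constant. Then $\theta\to0$ and $|x|\le C(A/\varpi)^{1/3}$, so $\varpi x^2\le1/2$ if $\varpi$ is small enough. In both cases the $q$th moments are bounded and $\sigma_a^2\ge1/2$.

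Tilt by $e^{u\mathcal L}$. Under the tilted law, $\mathcal L-u$ is a $N(0,\sigma_a^2)$ variable plus an independent variable with mean $O(A/u)$ and variance at most $Cv\theta^2/u^2\le C$. Its density on $[0,1]$ is therefore at least $c$. Restricting to $\mathcal L-u\in[1/u,2/u]$ gives
\[
P(\mathcal L\ge u+1/u)\ge cu^{-1}e^{-u^2}\E e^{u\mathcal L}\ge c_we^{cA}/p .
\]

\paragraph{Completion of the proofs.} Given $\beta<1$, choose $x_0$ with $\Phi(-x_0)<(1-\beta)/2$. Choose $w$ so large that all three tests reject when $Q\ge-x_0$ and $M\ge\ell+w$. Then choose $A$ so that \eqref{eq:many} is eventually at least $(1+\beta)/2$ along the subsequence. Off the subsequence use Gaussian data. Since $Q\Rightarrow N(0,1)$, this proves (ii).

For (iii), use Case 1 and let $A\to\infty$ so slowly that $A\le\cE$ and \eqref{eq:small} still holds. The law does not depend on $w$, so $M-\ell\to\infty$ in probability. Also $\varpi x^q\le C_q$.

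Sufficiency in Proposition~\ref{prop} follows from Lemmas~\ref{l:red} and~\ref{l:joint} with $k=1$ and $f\equiv1$, applied to vectors $X_i$ made of $p$ independent copies of the scalar observations. Necessity follows from the constructions above with $w=0$, because $\mathcal A\subset\{t>u\}$ and $p\bP(\sqrt\ell)$ is bounded.\qed

\section{Proof of Theorem~\ref{thm:power}}

Write $L=\log p$. Then $H\to\infty$ and $L^{q/2}m^{1-q/2}=Le^{-H}$.

\paragraph{Part (i).} Fix a small $\epsilon>0$. In one standardized null coordinate, redefine $I=\{i:|y_i|>\epsilon/\sqrt L\}$, and define $\widetilde y_i$ and $\tS$ accordingly. For $|\lambda|\le3\sqrt L$,
\[
\E e^{\lambda\widetilde y_i+(1-\epsilon)H\ind\{i\in I\}}\le1+|\lambda\E\widetilde y_i|+e^{3\epsilon}\lambda^2a_i^2/2+e^{(1-\epsilon)H}P(i\in I).
\]
Both $\sum_i|\lambda\E\widetilde y_i|$ and $\E|I|$ are at most $C_\epsilon Le^{-H}$. Hence, eventually,
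\[
\log\E e^{\lambda\tS+(1-\epsilon)H|I|}\le\lambda^2/2+15\epsilon L .
\]
By Markov's inequality and a union bound, with probability tending to one,
\[
\lambda\tS_j-\lambda^2/2+(1-\epsilon)H|I_j|\le(1+16\epsilon)L
\]
for all $j$ and all integers $|\lambda|\le3\sqrt L$. The choices $\lambda=\pm\lfloor2\sqrt L\rfloor$ show that $|\tS_j|\le2\sqrt L$. Taking $\lambda$ nearest to $\tS_j$ then gives
\begin{equation}\label{eq:budget}
\tS_j^2/2+(1-\epsilon)H|I_j|\le(1+17\epsilon)L .
\end{equation}
For finite noninteger $b$ and small $\epsilon$, this forces $|I_j|\le\lfloor b\rfloor$. In all cases $H|I_j|/L\le\lfloor b\rfloor/b+O(\epsilon)$.

Put $\widetilde V^2=\sum_{i\notin I}v_iW_i^2$. Cauchy--Schwarz and $a_i^2\le rv_i$ give $S^2/V^2\le\tS^2/\widetilde V^2+r|I|$. By Lemma~\ref{l:center}, with $2L$ in place of $L$, we have $\widetilde V_j^2\ge1-\epsilon$ and $\hg_j\ge\{1-o(1)\}V_j^2$ for all $j$, with probability tending to one. Together with \eqref{eq:budget}, this gives
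\[
M\le\{1+O(\epsilon)\}\max_j\big[2(1+17\epsilon)L+\{r-2(1-\epsilon)H\}|I_j|\big]\le\{2\kappa+O(\epsilon)\}L .
\]
For the Welch weights, $r$ is replaced by $1$ and the term involving $|I_j|$ is nonpositive. So the size tends to zero in both cases.

Under an alternative, take a coordinate attaining the maximum in $\mathcal G_s(c)$. Its standardized numerator has absolute mean at least $\sqrt{cL}$ and variance one. Its standardized variance estimate is at most $V^2=1+o_P(1)$. Hence $M\ge\{c-o_P(1)\}L$, and the power tends to one.

\paragraph{Part (ii).} Here $\rho>1$ and $b>1$. Fix $c'$ with $\max(c,2)<c'<2\kappa$. If $b<\infty$, let $k=\lfloor b\rfloor$. If $b=\infty$, let $k=\lfloor(1-\epsilon)L/H\rfloor$. Then $kH/L\to\beta\in(0,1)$. Choose $\epsilon$ and $\epsilon'\in(0,1-\beta)$ so small that $2\{1+(\rho-1)\beta-\epsilon'\}>c'$. Use the law \eqref{eq:law} in both groups, with
\[
s^2=2(1-\beta-\epsilon')L,\qquad y=r/s,\qquad x=y/a_1,\qquad\varpi=x^{-q}.
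\]
Then $x\asymp H\sqrt{m/L}\to\infty$, $\varpi x^2\to0$ and $\Lambda=m\varpi\asymp Le^{-H}H^{-q}=o(k)$. The first group has exactly $k$ jumps with probability at least
\[
(\Lambda/k)^k(1-\varpi)^m=p^{-\beta+o(1)} .
\]
On this event, as in Case 1 of Section~\ref{app:lower}, we have $\sum a_iD_i=\{1+o_P(1)\}kr/s$ and $\Gamma\le1+kr/s^2+o_P(1)$. Moreover,
\[
\frac{(s+kr/s)^2}{1+kr/s^2}=s^2+kr=2\{1+(\rho-1)\beta-\epsilon'+o(1)\}L .
\]
Lemma~\ref{l:cond} with $u^2=c'L$ therefore gives
\begin{equation}\label{eq:manyjumps}
P(\mathcal A)\ge p^{-\beta+o(1)}\,\bP(s/\sigma)=p^{-1+\epsilon'+o(1)} .
\end{equation}

Let $p_1=\lceil p/\log p\rceil$ and $p_2=p-p_1$. Under $P_0$, take $\delta_i=(G_{p_1}W_i,\,G_{p_2}Z_i)$. Here $W_i\in\mathbb R^{p_1}$ has independent coordinates with the law just constructed, and $Z_i\in\mathbb R^{p_2}$ is an independent standard normal vector. Then $X_i=\delta_i$ and $\Omega=\Sigma=\mathrm{diag}(G_{p_1},G_{p_2})$, so all three assumptions hold. Under $P_1$, add $\vartheta(e_1-e_2)$ to the first group, where $(n_1n_2/N)\vartheta^2=c\Sigma_{11}L$. We realize both models with the same errors.

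Let $M'=\max_{3\le j\le p_1}t_j^2$, which is the same in both models. By \eqref{eq:manyjumps} and the argument for \eqref{eq:many}, $P(M'\ge c'L)\to1$. In both models $t_1^2$ and $t_2^2$ are at most $\{c+o_P(1)\}L$. The maximum over the Gaussian block is at most $\{2+o_P(1)\}L$, by a union bound and Lemma~\ref{l:center}. Thus $M=M'$ with probability tending to one.

Let $U'$ be the part of $U$ that comes from the Gaussian block. The first block contributes variance $O(p_1/p)\to0$ to $U$. The shift leaves $\widehat\sigma$ unchanged and changes $Q$ by $O_P(L/\sqrt p)$. Hence $Q=U'+o_P(1)$ in both models, where $U'\Rightarrow N(0,1)$ and $U'$ is independent of $M'$. Conditioning on $M'$ shows that both rejection probabilities equal $\E\bP(\psi(M'))+o(1)$, uniformly in $\psi$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
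\small
\item Cai, T.~T., Liu, W., and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B}, 76:349--372.
\item Cao, H. (2007). Moderate deviations for two sample $t$-statistics. \emph{ESAIM Probab. Stat.}, 11:264--271.
\item Cao, Y., Lin, W., and Li, H. (2018). Two-sample tests of high-dimensional means for compositional data. \emph{Biometrika}, 105:115--132.
\item Chang, J., Shao, Q.-M., and Zhou, W.-X. (2016). Cram\'er-type moderate deviations for Studentized two-sample $U$-statistics with applications. \emph{Ann. Statist.}, 44:1931--1956.
\item Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835.
\item Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
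\item Curtis, D. (2024). Welch's $t$ test is more sensitive to real world violations of distributional assumptions than Student's $t$ test but logistic regression is more robust than either. \emph{Statistical Papers}, 65.
\item Fan, J., Hall, P., and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.}, 102:1282--1288.
\item Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cram\'er-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. \emph{Ann. Statist.}, 50:673--697.
\item Gong, J., Wang, C., Li, H., Ma, J., Li, H., and He, X. (2025). Beyond normality: Reliable A/B testing with non-Gaussian data. arXiv:2510.23666.
\item Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
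\item Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.}, 31:2167--2215.
\item Kock, A.~B. and Preinerstorfer, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. \emph{Statist. Probab. Lett.}, 211.
\item Li, D., Xue, L., Yang, H., and Yu, X. (2024). Power-enhanced two-sample mean tests for high-dimensional compositional data with application to microbiome data analysis. arXiv:2405.02551, version of March 2025.
\item Li, J. and Chen, S.~X. (2012). Two sample tests for high-dimensional covariance matrices. \emph{Ann. Statist.}, 40:908--940.
\item Liu, Y. and Xie, J. (2020). Cauchy combination test: A powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.}, 115:393--402.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551.
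\item Wu, W., Yang, B., Zhou, W.-X., and Guo, X. (2026). Cram\'er-type moderate deviations for high-dimensional $U$-statistics. arXiv:2612.09435.
\item Zholud, D. (2014). Tail approximations for the Student $t$-, $F$-, and Welch statistics for non-normal and not necessarily i.i.d.\ random variables. \emph{Bernoulli}, 20:2102--2130.
\end{list}
\end{document}
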